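\documentclass[final]{siamltex}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cM}{\mathcal M}
\newcommand{\cC}{\mathcal C}
\newcommand{\cW}{\mathcal W}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\ind}{ind}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{The Index of the Single-Curl Operator and the Largest Band Gaps of Three-Dimensional Complex Media}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This article determines how wide a spectral gap of the three-dimensional Maxwell equations can be in a lossless, nondispersive bianisotropic medium whose constitutive matrix is bounded, measurable and uniformly positive definite. A number $K\ge1$ measures the coupling of the two helicities. In an isotropic achiral medium, it is the ratio of the largest to the smallest wave impedance. We prove that every gap $(a,b)$ satisfies $b/a\le K$, with or without periodicity. For each $K>1$, isotropic magnetodielectric crystals with unrestricted refractive indices come arbitrarily close to this bound. The bound follows from a Fredholm index of the weighted single-curl operator. For nonmagnetic isotropic chiral crystals we obtain a dichotomy. If the permittivity is constant, there is no gap and every band touches the next. If it may take two values, however close, then any compact interval of positive frequencies can be placed in a complete gap, provided the chirality may take both signs and approach its critical value. Finally, when the helicities are uncoupled, the averaged third moment of the propagator grows at least linearly in time in every frequency interval, with an absolute constant. Such media have no dynamical localization in the sense of bounded moments, at any strength of disorder.
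\end{abstract}

\section{Introduction}

Complete band gaps are a principal goal in the design of photonic crystals, and magnetoelectric coupling adds new parameters to that design. Chern, Hsieh, Huang, Lin and Wang \cite{CHHLW} made the band structures of three-dimensional complex media computable by deflating the null space of the discrete single-curl operator. They computed chiral crystals with and without dielectric contrast, and they followed the bands as the chirality grows toward its critical value. The discrete problem beyond that value is studied in \cite{HLCL,LGHLL}. Such computations treat one geometry at a time. They leave open which gaps are possible at all, whether chirality can open a gap by itself, and how much it can add to a given dielectric contrast. We address these questions for the continuous problem in the positive definite regime.

The source-free Maxwell equations on $\R^3$ are
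\begin{equation}\label{maxwell}
A\begin{bmatrix}E\\H\end{bmatrix}=\omega\begin{bmatrix}D\\B\end{bmatrix}=\omega M\begin{bmatrix}E\\H\end{bmatrix},\qquad
A=\begin{bmatrix}0&\imath\curl\\-\imath\curl&0\end{bmatrix},\quad
M=\begin{bmatrix}\varepsilon&\xi\\\zeta&\mu\end{bmatrix}.
\end{equation}
A \emph{medium} is a measurable Hermitian $6\times6$ matrix function $M(x)$ with $cI\le M(x)\le CI$ for some $c,C>0$. Its Maxwell operator is the self-adjoint operator $\cM=M^{-1/2}AM^{-1/2}$ on $L^2(\R^3;\C^6)$. A \emph{gap} is an interval $(a,b)$, $0<a<b$, that contains no spectrum of $\cM$.

For a constant reference impedance $z>0$, the helicity variables are
$X_\pm=(z^{-1/2}E\pm\imath z^{1/2}H)/\sqrt2$. In these variables,
\begin{equation}\label{helicity}
A=\begin{bmatrix}\curl&0\\0&-\curl\end{bmatrix},\qquad
M=\begin{bmatrix}N_+&R\\R^*&N_-\end{bmatrix}.
\end{equation}
This change of variables conjugates $\cM$ by a pointwise unitary matrix. Define
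\begin{equation}\label{K}
r=\inf_{z>0}\big\|N_+^{-1/2}RN_-^{-1/2}\big\|_{L^\infty}<1,\qquad K(M)=\frac{1+r}{1-r}.
\end{equation}
The medium is called \emph{dual} if $R=0$ for some $z$; see \cite{DL} for this symmetry class. For example, if $\mu=z^2\varepsilon$ and $\xi=-\zeta=\imath\kappa$ with $\kappa(x)$ Hermitian, then $R=0$ and $N_\pm=z\varepsilon\pm\kappa$. An isotropic chiral medium has scalar $\varepsilon,\mu$ and $\xi=-\zeta=\imath\gamma$, so that
\begin{equation}\label{iso}
N_\pm=\tfrac12(z\varepsilon+\mu/z)\pm\gamma,\qquad R=\tfrac12(z\varepsilon-\mu/z).
\end{equation}
For $\gamma=0$ this gives $K(M)=\operatorname{ess\,sup}Z/\operatorname{ess\,inf}Z$, where $Z=\sqrt{\mu/\varepsilon}$.

Filonov \cite{Fil} proved that periodic Maxwell operators can have gaps. Upper bounds in terms of the dielectric contrast appear in \cite{RT,Itin}. Kee et al.\ \cite{Kee} argued from microstrip experiments that impedance, rather than refractive index, governs gaps. For random media, Figotin and Klein \cite{FK} proved localization near the edges of a given gap. Micklitz and Altland \cite{MA} predicted by field-theoretic arguments that helicity-conserving media are protected from localization by the topology of a single Weyl node. We know of no earlier sharp gap bound in terms of impedance, and of no mathematical proof of that prediction.

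Several of our tools have precedents. An odd index excludes gaps for Dirac operators in coarse index theory \cite{Roe}, and our model operator is of Callias type \cite{Cal}. Indices obstruct localization in \cite{BES,GKS,PSB}. Our constructions are in the spirit of electromagnetic circuits \cite{MS} and of the realization of elasticity tensors by laminates \cite{MC}. Three difficulties are particular to the present problem. (i) The single-curl operator has an infinite-dimensional null space. (ii) Its leading coefficients are only measurable. (iii) An extremal crystal must be controlled at all Bloch vectors, including those near zero, where the null space free problem is singular.

The results are the following.
\begin{itemize}
\item We show that the weighted single-curl operator carries an index of absolute value two in every interval of positive frequencies. Hence a dual medium has spectrum $\R$, and in a periodic dual medium all consecutive bands touch.

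\item We prove that $b/a\le K(M)$ for every gap of every medium, and that no smaller function of $K(M)$ is a bound. For comparison, the stop band of a quarter-wave stack at normal incidence has edge ratio asymptotic to $\frac\pi2\sqrt K$ as $K\to\infty$.

\item We show that isotropic chiral materials with $\mu=1$ and $\varepsilon\in\{1,1+\delta\}$ form crystals with arbitrarily large gap ratios, for every $\delta>0$. The construction uses chirality of both signs close to the critical value.

\item For dual media we prove a lower bound on transport at every positive frequency. In stationary random dual media, the mean square displacement diverges. This establishes the prediction of \cite{MA} in the sense of dynamical delocalization.
\end{itemize}

Section~\ref{s:index} computes the index. Section~\ref{s:gap} proves the gap bound and its sharpness. Section~\ref{s:chiral} treats nonmagnetic chiral crystals, and Section~\ref{s:transport} treats transport. Conclusions are drawn in Section~\ref{s:concl}, and two technical lemmas are proved in the appendix.

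We write $\imath=\sqrt{-1}$, $Q=(-\frac12,\frac12)^3$, $\hat x=x/|x|$ and $\langle x\rangle=(1+|x|^2)^{1/2}$. The coordinate vectors are $e_j$, and $\|\cdot\|_{\rm HS}$ is the Hilbert--Schmidt norm. A Hermitian matrix $S$ is identified with its quadratic form $S[X]$. We use the div--curl lemma \cite{Tar} in the following form: if $X_n\rightharpoonup X$ and $Y_n\rightharpoonup Y$ in $L^2_{\rm loc}$, with $\curl X_n$ and $\dv Y_n$ bounded in $L^2_{\rm loc}$, then $X_n\cdot\overline{Y_n}\to X\cdot\overline Y$ in distributions.

\section{The index of the single-curl operator}\label{s:index}

For a bounded, measurable, uniformly positive definite $3\times3$ matrix function $N$, put
\[
\cC_N=N^{-1/2}\curl N^{-1/2}.
\]
A dual medium has $\cM=\cC_{N_+}\oplus(-\cC_{N_-})$. In this section we attach an index to $\cC_N$ and compute it. We begin with locality estimates away from the null space. They apply to $\cC_N$ by taking $M=N\oplus N$ in \eqref{helicity}.

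\begin{lemma}\label{l:local}
Let $M$ be a medium, $v=\|M^{-1}\|_{L^\infty}$, $J\subset\R\setminus\{0\}$ compact, and $f\in C_c^\infty(\R\setminus\{0\})$.
\begin{itemize}
\item[(a)] $\|[f(\cM),g]\|\le C_f\|\nabla g\|_{L^\infty}$ for bounded real Lipschitz functions $g$. Moreover, $1_{\Omega'}e^{-\imath t\cM}1_\Omega=0$ if $\dist(\Omega,\Omega')>v|t|$.
\item[(b)] $\|\langle x-a\rangle^{-2}1_J(\cM)\|_{\rm HS}\le C_J$ for all $a\in\R^3$.
\item[(c)] $\|1_{Q+a}f(\cM)1_{Q+b}\|_{\rm HS}\le C_{f,n}\langle a-b\rangle^{-n}$ for all $a,b\in\R^3$ and $n\ge0$.
\end{itemize}
The constants depend on $M$ only through its upper and lower bounds.
\end{lemma}

The proof is given in the appendix.

Let $\mathcal A$ be the $C^*$-algebra of bounded operators on $L^2(\R^3;\C^d)$ whose commutators with $\hat x_1,\hat x_2,\hat x_3$ are compact. Then
\begin{equation}\label{inA}
f(\cC_N)\in\mathcal A\qquad\text{for } f\in C_c(\R\setminus\{0\}).
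\end{equation}
To see this, we may assume that $f$ is smooth. Put $g=x_j/\max(|x|,L)$. The commutator with $g$ has norm $O(1/L)$ by (a). The commutator with the compactly supported function $\hat x_j-g$ is compact by (b). Now let $L\to\infty$.

Let $\tau_1,\tau_2,\tau_3$ be the Pauli matrices on an auxiliary factor $\C^2$. Put $F=\tau\cdot\hat x$ and $\Pi_\pm=(1\pm F)/2$. For invertible $V\in\mathcal A$, the operator $\Pi_+V+\Pi_-$ is Fredholm, with parametrix $\Pi_+V^{-1}+\Pi_-$. We denote its index by $\ind V$. This number is homotopy invariant, and it is additive under products and direct sums.

Let $\mathcal P$ be the reflection $\psi(x)\mapsto\psi(-x)$. It exchanges $\Pi_+$ and $\Pi_-$. Since $(\Pi_+V+\Pi_-)(\Pi_-V+\Pi_+)-V$ is compact,
\begin{equation}\label{parity}
\ind(\mathcal PV\mathcal P)=-\ind V.
\end{equation}

\begin{theorem}[Index of the single-curl operator]\label{t:index}
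Let $u:\R\to\C\setminus\{0\}$ be continuous, with $u-1$ compactly supported in $(0,\infty)$ and with winding number $w$. Then $\ind u(\pm\cC_N)=\mp2w$.
\end{theorem}

\begin{proof}
Since $\mathcal P(-\cC_N)\mathcal P=\cC_{N(-\,\cdot)}$, it suffices by \eqref{parity} to treat the upper sign. The resolvent
\[
(\cC_N-\imath)^{-1}=N^{1/2}(\curl-\imath N)^{-1}N^{1/2}
\]
is norm continuous along the path $(1-s)N+sI$. Hence so is $u(\cC_N)$, and we may take $N=I$.

We first reduce to the Weyl operator $\cW=-\imath\sigma\cdot\nabla$, where $\sigma_j$ is a second set of Pauli matrices. The argument for \eqref{inA}, with Rellich's theorem in place of (b), gives $f(\cW)\in\mathcal A$ for all $f\in C_0(\R)$. On $L^2(\R^3;\C^3\oplus\C)$ put
\[
\mathcal D_1=\begin{bmatrix}\curl&0\\0&0\end{bmatrix},\qquad
\mathcal D_2=\begin{bmatrix}0&\nabla\\-\dv&0\end{bmatrix}.
\]
Then $\mathcal D_1+\mathcal D_2=\sum_jL_j\partial_j$, where $L_j$ is left multiplication by the $j$th imaginary quaternion unit. The Hermitian matrices $\imath L_j$ anticommute, have square $1$, and have product $\imath=\sigma_1\sigma_2\sigma_3$. A constant unitary matrix therefore transforms $\mathcal D_1+\mathcal D_2$ into $\cW\oplus\cW$.

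The symbols of $\mathcal D_1$ and $\mathcal D_2$ have product zero, and $u(0)=1$. Thus $u(\mathcal D_1+\mathcal D_2)=u(\mathcal D_1)u(\mathcal D_2)$. Moreover, $\mathcal P\mathcal D_2\mathcal P=-\mathcal D_2$ is conjugate to $\mathcal D_2$ by the constant matrix $\mathrm{diag}(I,-1)$. By \eqref{parity}, $\ind u(\mathcal D_2)=0$, and so
\[
\ind u(\curl)=2\ind u(\cW).
\]

On $\R\cup\{\infty\}$, the function $u$ is homotopic to $u_0^w$, where $u_0(\lambda)=(\lambda-\imath)/(\lambda+\imath)$. It remains to show that $\ind u_0(\cW)=-1$. We have
\[
\Pi_+u_0(\cW)+\Pi_-=(\cW-\imath F)(\cW+\imath)^{-1},
\]
so this index equals $\dim\ker(\cW-\imath F)-\dim\ker(\cW+\imath F)$.

A calculation gives $\imath[\cW,F]=\Gamma(\hat x)/|x|$, where $\Gamma(\hat x)=\sigma\cdot\tau-(\sigma\cdot\hat x)(\tau\cdot\hat x)$. In an orthonormal frame containing $\hat x$, the matrix $\Gamma$ is a sum of two Hermitian unitaries. Thus $-2\le\Gamma\le2$. Using $\dv\hat x=2/|x|$, we obtain for $\psi\in H^1$
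\[
\|(\cW\mp\imath F)\psi\|^2=\sum_j\|\partial_j\psi+\hat x_j\psi\|^2+\int\frac{(2\mp\Gamma)[\psi]}{|x|}\,dx .
\]
A null vector must therefore be $e^{-|x|}\psi_0$, with $\Gamma(\hat x)\psi_0=\pm2\psi_0$ for all $\hat x$. The spherical mean of $\Gamma$ is $\frac23\sigma\cdot\tau$, whose eigenvalues are $\frac23,\frac23,\frac23,-2$. Hence the upper sign allows only $\psi_0=0$. The lower sign allows only multiples of the antisymmetric vector in $\C^2\otimes\C^2$, and this vector does satisfy $\Gamma\psi_0=-2\psi_0$. The index is $-1$.
\end{proof}

\section{The largest possible band gap}\label{s:gap}

We now turn the index into a bound on gaps and then construct crystals that approach the bound.

\subsection{The upper bound}

\begin{theorem}[Gap bound]\label{t:bound}
A dual medium has spectrum $\R$. Every gap $(a,b)$ of an arbitrary medium satisfies $b/a\le K(M)$.
\end{theorem}

\begin{proof}
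Suppose that $\cC_N$ or $-\cC_N$ has no spectrum in an open subinterval of $(0,\infty)$. Choose $u$ of winding number one with $u-1$ supported there. The corresponding operator $u(\pm\cC_N)$ is the identity, which contradicts Theorem~\ref{t:index}. Thus every $\cC_N$ has spectrum $\R$, and the first assertion follows.

For a general medium, fix $z$ and let $r_z$ be the norm in \eqref{K}. The dual medium $M_0=N_+\oplus N_-$ satisfies $(1-r_z)M_0\le M\le(1+r_z)M_0$. Suppose that $b/a>(1+r_z)/(1-r_z)$, and choose $\omega$ with $a(1+r_z)<\omega<b(1-r_z)$. Then $S=\omega M^{-1/2}M_0M^{-1/2}$ satisfies
\[
\Big\|S-\frac{a+b}2\Big\|<\frac{b-a}2,\qquad\text{while}\qquad
\Big\|\Big(\cM-\frac{a+b}2\Big)^{-1}\Big\|\le\frac2{b-a}.
\]
By a Neumann series, $\cM-S=M^{-1/2}(A-\omega M_0)M^{-1/2}$ has a bounded inverse. This contradicts the first assertion for $M_0$. Taking the infimum over $z$ completes the proof.
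\end{proof}

\subsection{Band functions and the null space free problem}

Let $M$ be $\Z^3$-periodic. Let $\cM(k)$ be its Maxwell operator on fields with $X(x+\ell)=e^{\imath2\pi k\cdot\ell}X(x)$, $\ell\in\Z^3$, with the inner product of $L^2(Q)$. By Floquet theory \cite{Kuc}, $\cM$ is the direct integral of the operators $\cM(k)$.

For $k\notin\Z^3$, the curl has a compact self-adjoint inverse on the space $\mathcal V_k$ of divergence-free quasi-periodic fields. Let $\omega_1(k)\le\omega_2(k)\le\cdots$ be the positive eigenvalues of $\cM(k)$. Setting $Y=MX$ in \eqref{maxwell} shows that $1/\omega_m(k)$ is the $m$th largest max-min value of
\begin{equation}\label{nsf}
\frac{\langle A^{-1}Y,Y\rangle}{\langle M^{-1}Y,Y\rangle},\qquad Y\in\mathcal V_k\oplus\mathcal V_k.
\end{equation}
This is the continuous form of the Hermitian null space free problem of \cite{CHHLW}.

By \eqref{nsf}, each $\omega_m$ lies between fixed positive multiples of its value in vacuum. So exactly two bands tend to zero as $k\to0$. After conjugation by $e^{\imath2\pi k\cdot x}$, the operator $\cM(k)$ is a bounded perturbation of $\cM(0)$ that is linear in $k$. The bands therefore extend continuously to $\R^3/\Z^3$. Here $\omega_1(0)=\omega_2(0)=0$, and the remaining $\omega_m(0)$ form the positive spectrum of $\cM(0)$. The nonnegative spectrum of $\cM$ is the union of the ranges of the bands.

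\begin{theorem}\label{t:touch}
In a $\Z^3$-periodic dual medium, for every $m\ge1$ there is a $k$ with $\omega_m(k)=\omega_{m+1}(k)$.
\end{theorem}

\begin{proof}
Otherwise $\bar\omega=(\omega_m+\omega_{m+1})/2$ is continuous and positive, and a fixed neighborhood of $1$ contains no spectrum of $\cC_{N_+}(k)/\bar\omega(k)$ for any $k$. Choose $u$ of winding number one with $u-1$ supported in that neighborhood. For $0\le s\le1$, let $V_s$ have the fibers $u(\cC_{N_+}(k)/\bar\omega(k)^s)$. This is a norm continuous path of invertible operators from $u(\cC_{N_+})$ to the identity.

By the Stone--Weierstrass theorem, $V_s-1$ is a norm limit of finite sums of operators $T_\ell f(\cC_{N_+})$, where $T_\ell$ is a lattice translation and $f\in C_c(0,\infty)$. The commutator $[T_\ell,\hat x_j]$ is $T_\ell$ times a bounded function that vanishes at infinity. Its product with $f(\cC_{N_+})$ is compact by Lemma~\ref{l:local}(b). Together with \eqref{inA}, this gives $V_s\in\mathcal A$, contradicting Theorem~\ref{t:index}.
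\end{proof}

\subsection{Crystals that approach the bound}

Our construction first uses an anisotropic material, which is then replaced by isotropic layers. For a unit vector $\nu\in\R^3$, put $\mathcal N_\nu=\C\nu\oplus\C\nu\subset\C^6$. The \emph{laminate} of two constant media $M_1,M_2$, with normal $\nu$ and fraction $\theta\in(0,1)$ of $M_2$, is
\begin{equation}\label{lam}
M_*[X]=\min_{Y\in\mathcal N_\nu}\big\{(1-\theta)M_1[X-\theta Y]+\theta M_2[X+(1-\theta)Y]\big\}.
\end{equation}
For diagonal matrices and $\nu=e_j$, this takes harmonic means of the normal entries and arithmetic means of the tangential entries. The next lemma is a spectral form of the classical lamination theorem \cite{Tar}. It is proved in the appendix.

\begin{lemma}\label{l:lam}
Let a $\Z^3$-periodic medium equal $M_*$ on an open set $\Omega\subset Q$ and have no spectrum in a compact set $J\subset(0,\infty)$. Replace $M_*$ on $\Omega$ by layers of $M_1$ and $M_2$ with normal $\nu$, fraction $\theta$ and period $1/n$, and extend periodically. For large $n$, the new medium has no spectrum in $J$.
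\end{lemma}

\begin{theorem}[Sharpness of the gap bound]\label{t:sharp}
Let $1<K'<K$. There is a $\Z^3$-periodic isotropic achiral medium with four constant phases, each of impedance $1$ or $K$, that has a gap $(a,b)$ with $b/a>K'$. Hence the supremum of $b/a$ over all media with $K(M)\le K$ is exactly $K$.
\end{theorem}

\begin{proof}
\emph{Step 1: the crystal.} It is a cubic network of rods with a ring around each edge. Fix $0<h<1/20$, and let $\varrho_j$ be the distance from the $x_j$-axis. In $Q$, the $j$th rod is $\{|x_i|<h\text{ for }i\ne j\}$ and the $j$th ring is
\[
\{\tfrac15<x_j<\tfrac25,\ 2h<\varrho_j<3h\}.
\]
The network and the three rings have disjoint closures. For parameters $\Lambda,n_0>0$, put $\lambda=10\pi\Lambda^2/\log\frac32$. Set $\varepsilon=N/Z$, $\mu=NZ$ and $\xi=\zeta=0$, where
\[
(N,Z)=\begin{cases}
\big((4h^2)^{-1}I,\ 1\big)&\text{on the network},\\
\big(\lambda(I-e_je_j^\top)+n_0e_je_j^\top,\ K\big)&\text{on the $j$th ring},\\
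(n_0I,\ 1)&\text{elsewhere}.
\end{cases}
\]
Let $k\in\overline Q\setminus\{0\}$. By \eqref{nsf}, the numbers $1/\omega_m(k)$ are the singular values of the form
\[
\mathfrak l(D,B)=\langle\curl^{-1}D,B\rangle,\qquad D,B\in\mathcal V_k,
\]
with respect to $\|D\|_\varepsilon^2=\langle\varepsilon^{-1}D,D\rangle$ and $\|B\|_\mu^2=\langle\mu^{-1}B,B\rangle$. In this form, $\curl^{-1}D$ may be replaced by any quasi-periodic $L^2$ potential of $D$.

\emph{Step 2: two kinds of flows.} A \emph{network flow} is a divergence-free quasi-periodic field $U$ supported in the network. Its flux $c_j(U)$ through the $j$th rod is independent of $x_j\in(h,1-h)$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{net}
\langle N^{-1}U,U\rangle\ge(1-2h)|c(U)|^2 .
\end{equation}

A \emph{ring flow} is a divergence-free field $W$ supported in the rings and orthogonal to $e_j$ in the $j$th ring. Ring flows form a closed subspace of $L^2(Q)$. We denote its orthogonal projection by $P$ and extend ring flows quasi-periodically. Taking stream functions in the planes $x_j=\text{const}$, we can write
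\[
W=\curl\Psi(W),\qquad\Psi(W)=\sum_j\psi_je_j .
\]
Here $\psi_j$ vanishes outside the cylinder $\{\frac15<x_j<\frac25,\ \varrho_j<3h\}$ and equals a function $\psi_j^0(x_j)$ where $\varrho_j<2h$. The map $\Psi$ is bounded in $L^2$ by Poincar\'e's inequality.

Put $d_j(W)=\int\psi_j^0\,dx_j$. The annulus has capacity $2\pi/\log\frac32$, so the choice of $\lambda$ gives
\begin{equation}\label{ring}
\langle N^{-1}W,W\rangle\ge\Lambda^{-2}|d(W)|^2 .
\end{equation}
For each $d\in\C^3$, equality is attained by stream functions that are logarithmic in the annuli and independent of $x_j$ in the cylinders. For a network flow $U$ and ring flows $W,W'$, we also have
\begin{equation}\label{link}
\langle\Psi(W),U\rangle=\sum_jd_j(W)\overline{c_j(U)},\qquad\langle\Psi(W),W'\rangle=0 .
\end{equation}

\emph{Step 3: the second band.} The vectors $c\in\C^3$ with $\sum_j(1-e^{-\imath2\pi k_j})c_j=0$ form a two-dimensional space. For such a vector, define $D$ by letting $4h^2D_j$ vanish off the $j$th rod. On that rod, let it equal $e^{-\imath2\pi k_j}c_j$ for $x_j<-h$, equal $c_j$ for $x_j>h$, and be affine in between. Then $D$ is a network flow with fluxes $c$, and $\|D\|_\varepsilon\le|c|$.

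Let $B$ be the optimal ring flow with $d(B)=c$. Then $\|B\|_\mu=|c|/(\Lambda\sqrt K)$, and $\mathfrak l(D,B)=|c|^2$ by \eqref{link}. Consequently,
\begin{equation}\label{second}
1/\omega_2(k)\ge\Lambda\sqrt K .
\end{equation}

\emph{Step 4: two constraints that remove the singularity at $k=0$.} Fix a real $\beta\in C_c^\infty(\frac25,\frac35)$ with integral one, and define the quasi-periodic functions and fields
\[
b_j(s)=\sum_{\ell\in\Z}e^{\imath2\pi k_j\ell}\beta(s-\ell),\qquad
a_j(s)=1+(e^{\imath2\pi k_j}-1)\int_0^sb_j,
\]
\[
w_j(x)=b_j(x_j)\prod_{i\ne j}a_i(x_i)\,e_j .
\]
The field $\sum_j(e^{\imath2\pi k_j}-1)w_j$ is the gradient of $\prod_ia_i(x_i)$. Therefore
\[
\mathcal V_k^0=\{D\in\mathcal V_k:\langle D,w_j\rangle=0,\ j=1,2,3\}
\]
has codimension at most two in $\mathcal V_k$. By the location of the supports, $\langle W,w_j\rangle=0$ for ring flows and $\langle U,w_j\rangle=c_j(U)$ for network flows.

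At $k=0$ we have $w_j=e_j+\nabla g_j$ with $g_j$ smooth and periodic. Thus
\[
e^{-\imath2\pi k\cdot x}\big(w_j-\nabla(e^{\imath2\pi k\cdot x}g_j)\big)-e_j
\]
is a periodic field of $H^1$ norm $O(|k|)$. Let $D\in\mathcal V_k^0$ and $\widetilde D=e^{-\imath2\pi k\cdot x}D$. Pairing $\widetilde D$ with this field shows that the mean of $\widetilde D$ has modulus at most $C|k|\,\|\widetilde D\|_{H^{-1}}$. Expanding in a Fourier series, we obtain
\begin{equation}\label{pot}
\|e^{-\imath2\pi k\cdot x}\curl^{-1}D\|_{H^s}\le C_0\|\widetilde D\|_{H^{s-1}},\qquad s=0,1.
\end{equation}
The norms are taken on $\R^3/\Z^3$, and $C_0$ depends only on $\beta$.

\emph{Step 5: the third band.} We claim that, for fixed $h$ and $\Lambda$,
\begin{equation}\label{third}
\limsup_{n_0\to0}\ \sup_{k\ne0}\frac1{\omega_3(k)}\le\frac{\Lambda}{\sqrt{K(1-2h)}}+\frac{C_0}{4h^2}.
\end{equation}
Consider a sequence along which $n_0\to0$ and $k$ converges, possibly to zero. Let $D_n\in\mathcal V_k^0$ and $B_n\in\mathcal V_k$ satisfy $\|D_n\|_\varepsilon=\|B_n\|_\mu=1$. By the min-max principle, it suffices to bound the limit points of $|\mathfrak l(D_n,B_n)|$.

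The fields are bounded in $L^2(Q)$, and we pass to weak limits $D,B$. These are divergence free. They vanish outside the network and the rings, and they are orthogonal to $e_j$ in the $j$th ring. Hence $D=U+W$ and $B=U'+W'$, with network flows $U,U'$ and ring flows $W,W'$. The constraints give $c(U)=0$. Weak lower semicontinuity, \eqref{net} and \eqref{ring} give
\begin{equation}\label{lsc}
|d(W)|\le\frac\Lambda{\sqrt K},\qquad|c(U')|\le\frac1{\sqrt{1-2h}},\qquad\|U\|,\|U'\|\le\frac1{2h}.
\end{equation}

Write
\[
\mathfrak l(D_n,B_n)=\langle\Psi(PD_n),B_n\rangle+\langle H_n,B_n\rangle,\qquad H_n=\curl^{-1}(D_n-PD_n).
\]
By the div--curl lemma and \eqref{link}, the first term tends to $\sum_jd_j(W)\overline{c_j(U')}$.

For the second term, note that $D_n-PD_n$ lies in $\mathcal V_k^0$ and converges weakly to $U$. By \eqref{pot} and Rellich's theorem, a subsequence of $H_n$ converges in $L^2(Q)$ to a field $H$ with $\curl H=U$ and $\|H\|\le C_0\|U\|$. Since $c(U)=0$, we have $\langle H,W'\rangle=\langle U,\Psi(W')\rangle=0$. The second term therefore tends to $\langle H,U'\rangle$. Now \eqref{lsc} proves \eqref{third}.

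\emph{Step 6: conclusion.} Choose $h$ with $K\sqrt{1-2h}>K'$, then $\Lambda$ large, and then $n_0<\lambda$ small. By \eqref{second} and \eqref{third}, $\min\omega_3/\max\omega_2>K'$. The ring material is the laminate, with normal $e_j$ and equal fractions, of the isotropic materials with impedance $K$ and refractive indices $\lambda\pm\sqrt{\lambda^2-\lambda n_0}$. Apply Lemma~\ref{l:lam} to the three rings, with a compact subinterval of the gap whose edge ratio exceeds $K'$.
\end{proof}

\section{Nonmagnetic chiral crystals}\label{s:chiral}

The crystals of Theorem~\ref{t:sharp} need large variations of both $\varepsilon$ and $\mu$. We show next that chirality can replace these variations. Fix $\delta>0$, and call a constant isotropic chiral medium \emph{admissible} if
\begin{equation}\label{adm}
\mu=1,\qquad\varepsilon\in\{1,1+\delta\},\qquad\gamma^2<\varepsilon .
\end{equation}
We use helicity variables with $z=1$. A medium is \emph{reciprocal} if its matrix in these variables is real. Equivalently, $\varepsilon,\mu$ are real and $\xi,\zeta$ are purely imaginary.

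\subsection{Realization of all reciprocal media}

Let $\mathcal L$ be the set of matrices obtained from admissible media by finitely many applications of \eqref{lam}.

\begin{theorem}\label{t:real}
Every real positive definite $6\times6$ matrix $G$ satisfies $\dist(G,t^{-1}\mathcal L)\to0$ as $t\downarrow0$.
\end{theorem}

\begin{proof}
Let $\mathcal G$ be the set of positive definite matrices with this property. It is invariant under positive scaling and closed among positive definite matrices.

We first check that $\mathcal G$ is nonempty. Start from the medium with $\varepsilon=1$ and $\gamma=1-t^2$, for which $(N_+,N_-)=(2-t^2,t^2)$. Laminate it three times with the medium of opposite chirality, using the fraction $t$ and the normals $e_1,e_2,e_3$ in turn. The $j$th diagonal entry of $N_+$ is $2+O(t)$ before the $j$th step and $t+O(t^2)$ from then on. Each diagonal entry of $N_-$ gains $2t+O(t^2)$ in each of its two tangential steps and changes by $O(t^2)$ in its normal step. Hence $I\oplus4I\in\mathcal G$.

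Let $\mathcal S$ be the set of positive semidefinite $S$ such that $G+sS\in\mathcal G$ for all $G\in\mathcal G$ and $s>0$. This is a closed convex cone. Scaling $G$ to zero shows that its positive definite elements belong to $\mathcal G$. It therefore suffices to prove that $\mathcal S$ contains all real positive semidefinite matrices of rank one.

For $S\ge0$, put $S_\nu[X]=\inf_{Y\in\mathcal N_\nu}S[X+Y]$. We claim that
\begin{equation}\label{rule}
S\in\mathcal L\cup\mathcal G\cup\mathcal S\quad\Longrightarrow\quad S_\nu\in\mathcal S .
\end{equation}
First let $S\in\mathcal L$, $G\in\mathcal G$ and $s>0$. Take $G_t\in\mathcal L$ with $G_t/t\to G$, and laminate $G_t$ with $S$ at the fraction $st$. After division by $t$, the quadratic form minimized in \eqref{lam} converges to $G[X]+sS[X+Y]$. This limit is positive definite in $Y$, so the minima converge, and $G+sS_\nu\in\mathcal G$.

The map $S\mapsto S_\nu$ is homogeneous and is continuous on positive definite matrices. This extends \eqref{rule} to $S\in\mathcal G$. Finally, if $S\in\mathcal S$ and $G\in\mathcal G$, then $S+sG\in\mathcal G$, and $(S+sG)_\nu$ decreases to $S_\nu$ as $s\downarrow0$. This proves \eqref{rule}.

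An admissible medium has the form $m\otimes I$ with a $2\times2$ matrix $m$. Two applications of \eqref{rule} with orthogonal normals give $m\otimes ee^\top\in\mathcal S$ for every $e\in\R^3$. Let $\gamma\to\pm1$ for $\varepsilon=1$, and let $\gamma\to\sqrt{1+\delta}$ for $\varepsilon=1+\delta$. By \eqref{iso}, $\mathcal S$ contains the forms
\[
|X_+\cdot e|^2,\qquad|X_-\cdot e|^2,\qquad|(\alpha_+X_++\alpha_-X_-)\cdot e|^2,
\]
where $\alpha_\pm=\sqrt{1+\delta}\pm1$. Both numbers are nonzero because $\delta>0$.

Given $a,b\in\R^3$, choose a unit vector $\nu$ orthogonal to both. The form
\[
S[X]=|X_+\cdot(\alpha_+\nu-a)|^2+|X_-\cdot(\alpha_-\nu-b)|^2+|(\alpha_+X_++\alpha_-X_-)\cdot\nu|^2
\]
belongs to $\mathcal S$. Minimizing over the two free numbers $\alpha_\pm X_\pm\cdot\nu$ gives
\[
S_\nu[X]=\tfrac13|X_+\cdot a+X_-\cdot b|^2 .
\]
By \eqref{rule}, every real form of rank one that is positive semidefinite belongs to $\mathcal S$.
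\end{proof}

\begin{theorem}[Arbitrary gaps at arbitrary contrast]\label{t:chiral}
For every $\delta>0$ and $0<a<b$, there is a medium, periodic under a simple cubic lattice and made of finitely many materials satisfying \eqref{adm}, that has no spectrum in $[a,b]$.
\end{theorem}

\begin{proof}
Theorem~\ref{t:sharp} with $K>b/a$ gives a crystal $M$ with four reciprocal phases and no spectrum in some compact interval $J$ of edge ratio $b/a$. The operators $A-\omega M$, $\omega\in J$, have uniformly bounded inverses. Thus $J$ remains free of spectrum under small $L^\infty$ perturbations of $M$.

By Theorem~\ref{t:real}, we may therefore replace the four phases by elements of $t^{-1}\mathcal L$, with one small $t$. Multiplying the medium by $t$ gives phases in $\mathcal L$ and no spectrum in $t^{-1}J$. Finitely many applications of Lemma~\ref{l:lam} replace these phases by admissible materials. A dilation of the lattice then moves $t^{-1}J$ to $[a,b]$.
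\end{proof}

\subsection{Application remarks}

The chiral and pseudochiral media of \cite{CHHLW} have $\mu=1$ and $\xi=-\zeta=\imath\kappa$ with $\kappa$ real symmetric. They are dual whenever the inner and outer permittivities agree. This includes the test family $(\varepsilon_i,\varepsilon_o,\gamma)=(1,1,\gamma)$ with $|\gamma|<1$. By Theorems~\ref{t:bound} and \ref{t:touch}, no geometry in that family has a complete gap, or even two consecutive bands that are separated at every $k$. A computed band diagram that shows either feature reflects discretization or sampling error.

Chirality close to the critical value is necessary for wide gaps at small contrast. Suppose that an isotropic chiral medium has $\mu=1$, $1\le\varepsilon\le1+\delta$ and $\Phi=\varepsilon-\gamma^2\ge\Phi_0>0$. With $z=1$, we have $|R|\le\delta/2$ and $N_+N_-=R^2+\Phi$. Theorem~\ref{t:bound} gives
\begin{equation}\label{Phi}
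\frac ba\le\operatorname*{ess\,sup}\frac{\big(|R|+\sqrt{R^2+\Phi}\big)^2}{\Phi}\le\Big(1+\frac\delta{\sqrt{\Phi_0}}\Big)^2 .
\end{equation}
A fixed gap ratio thus requires $\Phi_0=O(\delta^2)$. The same quantity $\Phi$ controls the conditioning of the inner linear systems in \cite{CHHLW}.

\subsection{A short summary}

The results on gaps are collected below.

\begin{center}
\begin{tabular}{lll}
\hline
Class of media & Supremum of $b/a$ & Theorems\\\hline
Dual & no gap & \ref{t:bound}\\
Bianisotropic, $K(M)\le K$, with $K>1$ & $K$ & \ref{t:bound}, \ref{t:sharp}\\
Isotropic achiral, $1\le Z\le K$, with $K>1$ & $K$ & \ref{t:bound}, \ref{t:sharp}\\
Isotropic chiral, $\mu=1$, $\varepsilon=1$ & no gap & \ref{t:bound}\\
Isotropic chiral, $\mu=1$, $\varepsilon\in\{1,1+\delta\}$ & $\infty$ & \ref{t:chiral}\\\hline
\end{tabular}
\end{center}

\section{Transport in dual media}\label{s:transport}

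Absence of gaps does not by itself exclude localization. In this section we show that the index also forces waves to spread. For an operator $S$ with matrix kernel $S(x,y)$, define
\[
[S]_{p,L}=\frac3{4\pi L^3}\int_{|y|<L}\int_{\R^3}|x-y|^p|S(x,y)|^2\,dx\,dy,
\]
where $|S(x,y)|$ is the Frobenius norm. Fix an interval $I$ of length $|I|>0$ and a function $\varphi\in C_c^\infty(0,\infty)$ with $0\le\varphi\le1$ and $\varphi=1$ on $I$. The averaged moments of the propagator $S_t=e^{-\imath t\cM}\varphi(\cM)$ are
\[
\mathsf m_p(T)=\liminf_{L\to\infty}\frac2T\int_0^\infty e^{-2t/T}[S_t]_{p,L}\,dt .
\]
They are finite by Lemma~\ref{l:local}. Dynamical localization, in the sense used here, means that these moments, or their expectations in a random medium, remain bounded as $T\to\infty$.

\begin{lemma}\label{l:moment}
Let $u-1\in C_c^\infty(0,\infty)$, let $u$ have nonzero winding number, and assume that $\frac37\le\vartheta\le|u|^2\le1$. Then
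\[
\liminf_{L\to\infty}[u(\pm\cC_N)-1]_{3,L}\ge\frac{(7\vartheta-3)^2}{9c_0},\qquad c_0=\pi^3-\frac{16\pi}3 .
\]
\end{lemma}

\begin{proof}
Put $V=u(\pm\cC_N)$ and $S=V-1$. We have $\|[F,V]\|\ge2\sqrt\vartheta$. Otherwise the segment from $V$ to $(V+FVF)/2$ would consist of invertible operators that commute with $F$ modulo compact operators. Its endpoint commutes with $F$, so $\ind V$ would vanish.

Let $Z_j=[\hat x_j,V]$ and $\Delta=2V-2\sum_j\hat x_jV\hat x_j$. Expanding and using $\sum_j\hat x_j^2=1$, we find
\[
\sum_jZ_j^*Z_j=\sum_j\hat x_jV^*V\hat x_j-V^*V+\operatorname{Re}(V^*\Delta)\le1-\vartheta+\|\Delta\| .
\]
Since $\|[F,V]\|^2\le3\|\sum_jZ_j^*Z_j\|$, it follows that $\|\Delta\|_{\rm HS}\ge\|\Delta\|\ge(7\vartheta-3)/3$. The kernel of $\Delta$ is $|\hat x-\hat y|^2S(x,y)$. Applying this to the translates of $N$ gives, for every $a\in\R^3$,
\begin{equation}\label{center}
\iint\big|\widehat{x-a}-\widehat{y-a}\big|^4|S(x,y)|^2\,dx\,dy\ge\frac{(7\vartheta-3)^2}9 .
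\end{equation}

We average over $a$. Use prolate spheroidal coordinates $s\ge1$, $|t|\le1$, $\phi$ with foci $x,y$. The volume element is $\frac18|x-y|^3(s^2-t^2)\,ds\,dt\,d\phi$, and the squared difference of the unit vectors is $4(1-t^2)/(s^2-t^2)$. Therefore
\[
\int_{\R^3}\big|\widehat{x-a}-\widehat{y-a}\big|^4da
=8\pi|x-y|^3\int_0^1(1-t^2)^2\frac{\operatorname{artanh}t}t\,dt=c_0|x-y|^3,
\]
because the last integral is $\pi^2/8-1+1/3$.

Fix $\theta>0$ and average \eqref{center} over $|a|<L$. The region $|y|<(1+\theta)L$ contributes at most $c_0(1+\theta)^3[S]_{3,(1+\theta)L}$. In the remaining region, the difference of the unit vectors is at most $2|x-y|/|y-a|$. By Lemma~\ref{l:local}(c), that region contributes $O(1/(\theta L))$. Let $L\to\infty$ and then $\theta\to0$.
\end{proof}

\begin{theorem}[Transport bound]\label{t:transport}
In every dual medium,
\[
\liminf_{T\to\infty}\frac{\mathsf m_3(T)}T\ge\frac{8|I|}{9\pi c_0}>\frac{|I|}{51}.
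\]
Moreover, $\liminf_{T\to\infty}T^{-p/3}\mathsf m_p(T)>0$ for every $p\ge3$.
\end{theorem}

\begin{proof}
Put $\eta=1/T$. For $\omega\in I$ with $\dist(\omega,\R\setminus I)\ge d>0$, define
\[
u(\lambda)=1+\frac{2\imath\eta\varphi(\lambda)}{\lambda-\omega-\imath\eta}
=\frac{\lambda-\omega+\imath\eta(2\varphi(\lambda)-1)}{\lambda-\omega-\imath\eta}.
\]
Then $\vartheta\le|u|^2\le1$ with $\vartheta=d^2/(d^2+\eta^2)$. Deforming $\varphi$ linearly to $1$ shows that $u$ has winding number $-1$. For large $T$, Lemma~\ref{l:moment} applies to both helicities and gives
\[
\liminf_{L\to\infty}4\eta^2\big[(\cM-\omega-\imath\eta)^{-1}\varphi(\cM)\big]_{3,L}\ge\frac{2(7\vartheta-3)^2}{9c_0}.
\]
On the other hand, Plancherel's theorem gives
\[
\int_\R\big[(\cM-\omega-\imath\eta)^{-1}\varphi(\cM)\big]_{3,L}\,d\omega=2\pi\int_0^\infty e^{-2\eta t}[S_t]_{3,L}\,dt .
\]
By Fatou's lemma,
\[
\frac{4\pi\,\mathsf m_3(T)}T\ge(|I|-2d)\frac{2(7\vartheta-3)^2}{9c_0}.
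\]
Let $T\to\infty$ and then $d\to0$. The assertion for $p>3$ follows from H\"older's inequality, since $[S_t]_{0,L}$ is independent of $t$ and bounded for $L\ge1$.
\end{proof}

Now let $M$ be a random medium with deterministic upper and lower bounds, whose law is invariant under $\Z^3$-translations. Define finite measures $\nu_t$ and $\rho_T$ on $\R^3$ by
\[
\int g\,d\nu_t=\mathbb E\int_Q\int_{\R^3}g(x-y)|S_t(x,y)|^2dx\,dy,\qquad
\rho_T=\frac2T\int_0^\infty e^{-2t/T}\nu_t\,dt .
\]
Put $\overline{\mathsf m}_p(T)=\int|x|^pd\rho_T$.

\begin{theorem}\label{t:msd}
If this random medium is almost surely dual, then $\overline{\mathsf m}_2(T)\to\infty$ as $T\to\infty$.
\end{theorem}

\begin{proof}
By stationarity, Fatou's lemma and Theorem~\ref{t:transport},
\begin{equation}\label{m3}
\liminf_{T\to\infty}\overline{\mathsf m}_3(T)/T>0 .
\end{equation}
Let $\mathcal T(\cdot)=\mathbb E\operatorname{Tr}(1_Q\,\cdot\,1_Q)$ be the trace per unit volume, which is cyclic by stationarity. For $q\in\R^3$, put $\cM_q=e^{\imath q\cdot x}\cM e^{-\imath q\cdot x}$ and $Y=\varphi^{1/2}(\cM)\varphi^{1/2}(\cM_q)$. Then
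\[
\int e^{\imath q\cdot x}d\nu_t=\mathcal T\big(Y^*e^{\imath t\cM}Ye^{-\imath t\cM_q}\big).
\]
This is a continuous positive definite function of $t$, so it equals $\int e^{\imath t\lambda}d\pi_q(\lambda)$ for a finite positive measure $\pi_q$. Hence
\[
\int\cos(q\cdot x)\,d\rho_T=\int\frac{d\pi_q(\lambda)}{1+T^2\lambda^2/4}.
\]
The mass of $\rho_T$ is constant. Thus $\int(1-\cos q\cdot x)\,d\rho_T$ is nondecreasing in $T$. Letting $q\to0$ along the three axes shows that $\overline{\mathsf m}_2$ is nondecreasing.

Suppose that it has a finite limit $m$. Then $\rho_{T_n}$ converges weakly to a measure $\rho$ for some sequence $T_n\to\infty$, and $\int|x|^2d\rho\le m$. Monotonicity gives $\int(1-\cos q\cdot x)\,d\rho\ge\int(1-\cos q\cdot x)\,d\rho_T$ for every $T$. Letting $q\to0$ again yields $\int|x|^2d\rho=m$. Convergence of the second moments implies that
\[
\epsilon(L)=\limsup_{n\to\infty}\int_{|x|>L}|x|^2d\rho_{T_n}\longrightarrow0\qquad(L\to\infty).
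\]

By Lemma~\ref{l:local}(a) and (c), $\nu_t(\{|x|>L\})\le CL^{-5}$ for $L\ge2vt+4$, where $v$ is a deterministic bound on $\|M^{-1}\|$. Hence $\int|x|^4d\nu_t\le(2vt+4)^2\int|x|^2d\nu_t+C$, and so
\[
\overline{\mathsf m}_4(T)\le C(1+T^2)\,\overline{\mathsf m}_2(2T)+C=O(T^2).
\]
Split the third moment at $|x|=L$ and apply the Cauchy--Schwarz inequality to the outer part. This gives $\limsup_n\overline{\mathsf m}_3(T_n)/T_n\le C\epsilon(L)^{1/2}$ for every $L$, contradicting \eqref{m3}.
\end{proof}

\section{Conclusions}\label{s:concl}

For bounded, uniformly positive definite media, the supremum of the gap ratio at a given helicity coupling $K>1$ is exactly $K$. In the isotropic achiral case, this is the impedance contrast. The obstruction is an index of the single-curl operator, which persists for measurable coefficients and despite the null space. When the helicities are uncoupled, the index excludes gaps, joins consecutive bands and forces transport at all positive frequencies. Chirality alone therefore cannot open a gap. Combined with any nonzero dielectric contrast, near-critical chirality of both signs can open gaps of any ratio.

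These results concern the lossless, nondispersive model. The constructions use extreme parameters and fine layers, and we give no estimate of the required layer thickness. The transport theorems do not assert diffusion or continuous spectrum.

\section*{Appendix}

\emph{Proof of Lemma~\ref{l:local}.} We work in the variables \eqref{helicity}. The operators $\curl$, $\dv$ and $\nabla$ act on the two helicity components separately.

(a) Multiplication by $g$ preserves the domain of $\cM$, and $\|[\cM,g]\|\le v\|\nabla g\|_{L^\infty}$. Duhamel's formula and the Fourier representation of $f$ give the commutator bound. Differentiating $\|e^ge^{-\imath t\cM}\psi\|^2$ gives
\[
\|e^ge^{-\imath t\cM}e^{-g}\|\le\exp(v|t|\,\|\nabla g\|_{L^\infty}).
\]
Take $g=s\min\{\dist(\cdot,\Omega),\dist(\Omega,\Omega')\}$ and let $s\to\infty$.

(b) By translation, we may take $a=0$. Let $P_J=1_J(\cM)$ and $X=M^{-1/2}P_J\psi$. Then $AX=M^{1/2}P_J\cM P_J\psi$. Since $0\notin J$, the vector $P_J\psi$ lies in the range of $\cM$, and so $\dv(MX)=0$.

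For $m=1,2$, put $Y=\langle x\rangle^{-m}X$. Then $\|\dv(MY)\|\le C\|Y\|$. With $G=(1-\nabla^2)^{-1/2}$,
\[
Y=G^2Y+\curl G^2\curl Y-\nabla\phi,\qquad\phi=G^2\dv Y,\qquad\|\phi\|\le\|GY\|.
\]
Pair this identity with $MY$ and integrate the last term by parts. We obtain
\[
\|Y\|\le C\big(\|GY\|+\|G\curl Y\|\big).
\]
Expanding $\curl Y$ by the product rule now gives
\[
\|\langle x\rangle^{-m}P_J\psi\|\le\sum_{i=1}^3\|G\langle x\rangle^{-1}B_i\langle x\rangle^{1-m}P_JB_i'\psi\|,
\]
with bounded operators $B_i,B_i'$ independent of $\psi$.

The Kato--Seiler--Simon inequality \cite[Theorem 4.1]{Sim} states that $f_1(-\imath\nabla)f_2(x)$ belongs to the Schatten class $\mathfrak S_4$ if $f_1,f_2\in L^4(\R^3)$. Thus $G\langle x\rangle^{-1}\in\mathfrak S_4$. The case $m=1$ gives $\langle x\rangle^{-1}P_J\in\mathfrak S_4$. The case $m=2$ and H\"older's inequality then give $\langle x\rangle^{-2}P_J\in\mathfrak S_2$.

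(c) By (b), the trace norm of $1_{Q+a}f(\cM)1_{Q+b}$ is uniformly bounded. By finite propagation speed and the Fourier representation of $f$, its operator norm decays faster than any power of $|a-b|$. The squared Hilbert--Schmidt norm is at most the product of these two norms. \hfill$\square$

\medskip
\emph{Proof of Lemma~\ref{l:lam}.} Let $M^{(n)}$ be the layered medium. If the assertion fails, then along a subsequence there are Bloch solutions
\[
AX_n=\lambda_nY_n,\qquad Y_n=M^{(n)}X_n,\qquad\langle Y_n,X_n\rangle=1,
\]
with $\lambda_n\to\omega\in J$ and convergent Bloch vectors. Pass to weak limits $X,Y$ in $L^2_{\rm loc}$. They are quasi-periodic and satisfy $AX=\omega Y$.

Since $\dv Y_n=0$ and $\curl X_n$ is locally bounded in $L^2$, the div--curl lemma applies. Testing with a smooth compactly supported function whose lattice translates sum to one gives $\langle Y,X\rangle=1$. Hence $X\ne0$.

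In $Q\setminus\Omega$ we have $Y=MX$. In $\Omega$, let $\chi_n$ be the indicator of the layers of $M_2$. It depends only on $x\cdot\nu$ and converges weakly to $\theta$. Along a further subsequence, define $X^{(1)},X^{(2)}$ by
\[
(1-\chi_n)X_n\rightharpoonup(1-\theta)X^{(1)},\qquad\chi_nX_n\rightharpoonup\theta X^{(2)} .
\]
Then $X=(1-\theta)X^{(1)}+\theta X^{(2)}$ and $Y=(1-\theta)M_1X^{(1)}+\theta M_2X^{(2)}$.

The field $\chi_ne$ is divergence free for $e\perp\nu$, and $\chi_n\nu$ is curl free. Applying the div--curl lemma to their products with $X_n$ and $Y_n$, respectively, gives
\[
X^{(2)}-X^{(1)}\in\mathcal N_\nu,\qquad M_2X^{(2)}-M_1X^{(1)}\perp\mathcal N_\nu .
\]
These are the optimality conditions for \eqref{lam}, so $Y=M_*X$ in $\Omega$. Thus $\omega\in J$ is a Bloch eigenvalue of the original medium, a contradiction. \hfill$\square$

\end{document}
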